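# Convergence of Physics-Informed Neural Networks for Cancer–Bacterial Therapy: A Short Proof via a Time Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkane and Lassounon describe bacterial cancer therapy by five coupled reaction–diffusion equations. Their main theorem bounds the squared error of a physics-informed neural network (PINN) of width $n$, trained on $N$ random points, by $\mathcal O(n^{-2}\ln^4 n+N^{-1/2})$. We give a short proof of this bound and remove the logarithm. The trained network is compared with the time-shifted solution $U(\cdot+1/n)$, which is smooth and satisfies the equation and the boundary condition exactly. A Chebyshev expansion then replaces the Sobolev approximation theory of tanh networks. One hypothesis has to be corrected. We show that the theorem is false if the residuals are merely bounded, and we prove it with their Lipschitz norms bounded instead. Under the uncorrected hypothesis, the bound remains valid when $N$ is large relative to $n$.

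## 1. Introduction

### 1.1. Background and Motivation

A PINN [14] approximates the solution of a differential equation by minimizing its residuals at finitely many collocation points. For the tumor–bacteria system recalled in Section 2, Farkane and Lassounon [3, Theorem 5.3] state that a minimizer $\theta^*$ satisfies, with probability at least $1-\delta$,

$$
\sup_{t\in[0,\tau]}\|U(t)-\hat U_{\theta^*}(t)\|_{L^2(\Omega)}^2\le\bar\kappa\Big[C_{\rm approx}\frac{\ln^4 n}{n^2}\|U\|_{\mathcal X}^2+\mathcal G\Big].\tag{1}
$$

The term $\mathcal G$, defined in (7), has order $\sqrt{\ln(2/\delta)/N}$ and does not depend on $n$.

The proof in [3] assumes that the networks are uniformly bounded, that their oxygen component is nonnegative, and that their residuals are uniformly bounded. Since the output layer is affine, these properties do not hold for all networks and must be read as constraints on the class. Even then, (1) can fail (Proposition 6.1). The reason is that Hoeffding's inequality, valid for a fixed network, is applied to a minimizer that depends on the sample. We therefore measure the residual bound in the Lipschitz norm. The loss, the architecture and the regularity of $U$ are those of [3, Section 5].

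### 1.2. Existing Convergence Analyses

The approximation step of [3] rests on the Sobolev theory of tanh networks of De Ryck, Lanthaler and Mishra [1] and Girault et al. [4]. That theory uses local polynomials, an approximate partition of unity, and quantitative derivative bounds for the networks that emulate them. Our proof needs none of these.

Doumèche, Biau and Boyer [2] showed that PINNs can overfit, using networks with exploding derivatives. In our counterexample the residuals stay bounded. The remedy of combining Hölder control of the residuals with a space-filling argument is due to Shin, Darbon and Karniadakis [15]; see also [19]. Those works treat linear equations and take the existence of a suitable comparison network as a hypothesis. Ling, Ma and Sun [7] constrain the residuals by inverse inequalities and construct admissible comparison networks for linear elliptic problems.

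Our stability step is the usual energy argument, as in [3, 11]. Emulating a global polynomial approximation by limits of smooth neurons goes back to Mhaskar [10]. The splitting of exponents in Lemma 5.3 is the device of Paterson and Stockmeyer [12]. For other constructions that exploit the $n^2$ weights of a network of width $n$, see [20].

### 1.3. Contributions

1. **An elementary comparison network.** A time shift and a Chebyshev expansion give an admissible network of width $n$ with loss $\mathcal O(n^{-2})$ (Proposition 5.1).
2. **The convergence theorem.** For the corrected class we prove (1) without the factor $\ln^4n$, together with the energy-norm estimate. No relation between $n$ and $N$ is required (Theorem 5.1).
3. **The role of the correction.** With bounded residuals alone, (1) can fail when $n$ is large relative to $N$, and it holds when $N$ is large relative to $n$ (Propositions 6.1 and 6.2).

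Sections 2–4 present the model, its smoothing property and the PINN. Section 5 proves the theorem. Section 6, which that proof does not use, examines the uncorrected hypothesis.

## 2. Mathematical Model

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain or a rectangle, with outer normal $\nu$. Put $Q=(0,\tau)\times\Omega$ and $\Sigma=(0,\tau)\times\partial\Omega$. The unknown $U=(T,B,O,I,S)^\top$ collects the densities of tumor cells, bacteria, oxygen, cytokines and bacterial signal. It solves

$$
\partial_tU-D\Delta U=F(U)\ \text{ in }Q,\qquad\partial_\nu U=0\ \text{ on }\Sigma,\qquad U(0)=U_0,\tag{2}
$$

where $D=\operatorname{diag}(D_T,D_B,D_O,D_I,D_S)$ and

$$
F(U)=\begin{pmatrix}\rho_TT(1-T/c)-\delta_TT-\alpha_SST\\ \rho_BB\,K_H/(K_H+O)-\delta_BB-\beta_IIB\\ -\gamma_TTO+\gamma_{vas}(O_{vas}-O)\\ \beta_TT-\delta_II\\ \beta_BB-\delta_SS\end{pmatrix}.
$$

## 3. Mathematical Analysis

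### 3.1. Assumptions and Global Solution

**General assumptions (H).** The numbers $c$, $K_H$ and $d_0=\min(D_T,\dots,D_S)$ are positive, and the other coefficients are nonnegative. The datum $U_0\in H^2(\Omega)$ is nonnegative. As in [3, Theorems 5.2 and 5.3],

$$
U\in\mathcal X:=L^2(0,\tau;H^3(\Omega))\cap H^2(0,\tau;L^2(\Omega)).
$$

We omit the target $\mathbb R^5$ from the notation for function spaces. The $C^m$ norm is the maximum over all components and all derivatives of order at most $m$. Constants $C$ never depend on the width, the time shift, the sample sizes or $\delta$.

The function $F$ is smooth near $[0,\infty)^5$ and quasi-positive. Hence (2) has a unique nonnegative local solution, which continues as long as it stays bounded [13, Lemma 1.1]. On $[0,\infty)^5$ we have, componentwise,

$$
F(U)\le(\rho_TT,\ \rho_BB,\ \gamma_{vas}O_{vas},\ \beta_TT,\ \beta_BB)^\top.
$$

The maximum principle bounds first $T,B,O$ and then $I,S$ on every finite interval. In particular, $U$ exists and is bounded up to time $\tau+1$.

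We need two consequences of $U\in\mathcal X$:

$$
\|U(s)-U_0\|_{L^2(\Omega)}\le C_\tau\,s\,\|U\|_{\mathcal X}\quad(0\le s\le\tau),\qquad\lim_{s\to0}\|U(s)-U_0\|_{C^1(\bar\Omega)}=0.\tag{3}
$$

The first follows from $H^2(0,\tau;L^2)\subset C^1([0,\tau];L^2)$. The second follows from the trace embedding $\mathcal X\subset C([0,\tau];H^{9/4}(\Omega))$ [8, Chapter 1, Theorem 3.1], since $H^{9/4}(\Omega)\subset C^1(\bar\Omega)$ in two dimensions.

### 3.2. Parabolic Smoothing

We recall the classical local estimates for the heat equation [5, Chapters III–V], [6, Chapters IV and VI]. Let $G$ be a smooth domain with $0\in\bar G$, and put $Z_b=(-b^2,0]\times\{y\in\bar G:|y|<b\}$. Write $\|\cdot\|_{\ell;Z}$ for the parabolic Hölder norm of noninteger order $\ell>0$.

Suppose that $\partial_tu-D\Delta u=f$ in $Z_b$, with $\partial_\nu u=0$ on $\partial G$, and let $0<a<b\le1$. Then, for some $\gamma\in(0,1)$ and every such $\ell$,

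$$
\|u\|_{\gamma;Z_a}\le C\big(\|u\|_{L^\infty(Z_b)}+\|f\|_{L^\infty(Z_b)}\big),\qquad
\|u\|_{\ell+2;Z_a}\le C\big(\|u\|_{L^\infty(Z_b)}+\|f\|_{\ell;Z_b}\big).\tag{4}
$$

Each left side is finite whenever the right side is. The constants depend on $G$ only through bounds on its boundary charts.

**Lemma 3.1 (Smoothing).** *The solution is smooth on $(0,\tau+1]\times\bar\Omega$, and there*

$$
|\partial_t^j\partial_x^\alpha U(t,x)|\le C_{j,\alpha}\,t^{-j-|\alpha|/2}\qquad\text{for all }j,\alpha.
$$

*Proof.* Fix $(t,x)$ and let $h^2=t/(2\tau+2)$. The function $u(\sigma,y)=U(t+h^2\sigma,x+hy)$ solves $\partial_\sigma u-D\Delta u=h^2F(u)$ in $Z_1$, with the Neumann condition for $G=(\Omega-x)/h$. Since $h\le1$, the charts of $G$ are bounded uniformly in $(t,x)$. For a rectangle, we first extend $U$ by even reflections and take $G=\mathbb R^2$.

Both $u$ and $F(u)$ are uniformly bounded, so the first estimate in (4) gives a Hölder bound for $u$. A bound of order $\ell$ for $u$ gives one for $F(u)$. The second estimate then gives a bound of order $\ell+2$ for $u$ on a smaller cylinder. By induction, each derivative of $u$ at the origin is bounded uniformly in $(t,x)$. Undoing the scaling proves the claim. ∎

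## 4. PINN Approximation

### 4.1. Network Architecture

A network with $L\ge3$ layers and width $n$ is a function

$$
\hat U_\theta=\mathcal A_L\circ\tanh\circ\mathcal A_{L-1}\circ\dots\circ\tanh\circ\mathcal A_1:\mathbb R^3\to\mathbb R^5
$$

of $z=(t,x)$. The maps $\mathcal A_l$ are affine, and each hidden layer has at most $n$ neurons. The residuals of the network are

$$
r_{\rm pde}=\partial_t\hat U_\theta-D\Delta\hat U_\theta-F(\hat U_\theta),\qquad r_{\rm ic}=\hat U_\theta(0)-U_0,\qquad r_{\rm bc}=\partial_\nu\hat U_\theta.
$$

They are defined on $A_{\rm pde}=Q$, $A_{\rm ic}=\Omega$ and $A_{\rm bc}=\Sigma$. The index $i$ will range over these three labels.

### 4.2. Collocation Points and Loss Functionals

Draw $N_i\ge1$ independent uniform points $z_{i,k}$ in $A_i$, and put $N=\min_iN_i$. For fixed weights $\lambda_i>0$, the continuous and empirical losses are

$$
\mathcal E(\theta)=\sum_i\lambda_i\int_{A_i}|r_i|^2,\qquad\hat{\mathcal L}(\theta)=\sum_i\lambda_i\frac{|A_i|}{N_i}\sum_{k=1}^{N_i}|r_i(z_{i,k})|^2.\tag{5}
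$$

### 4.3. Admissible Networks

Fix any $M>\sup_Q|U|_\infty$ and any $R>0$. The set

$$
K=\{u\in[-M,M]^5:\ u_O\ge0\}
$$

is compact and convex and contains $U(Q)$. Since $F$ is smooth near $K$, it has a Lipschitz constant $L_F$ on $K$.

Write $\|f\|_{\rm Lip}=\max(\sup|f|,\operatorname{Lip}f)$. On a rectangle, $\nu$ jumps at the corners. In that case we discard the corners and declare points on different faces of $\Sigma$ to be at distance $\operatorname{diam}Q$.

Among networks with $L$ layers and width $n$, define

$$
\Theta_n=\{\theta:\ \hat U_\theta(Q)\subset K\ \text{ and }\ \|r_i\|_{\rm Lip}\le R\text{ for all }i\}.\tag{6}
$$

The hypotheses of [3] correspond to the larger class $\Theta_n^0$, in which $\|r_i\|_{\rm Lip}$ is replaced by $\sup|r_i|$. The constant called $B$ in [3, Theorem 5.3] is our $R^2$, so the sampling term in (1) is

$$
\mathcal G=R^2\sum_i\lambda_i|A_i|\sqrt{\frac{2\ln(2/\delta)}{N_i}}.\tag{7}
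$$

## 5. Convergence Analysis

With $e=\hat U_\theta-U$, we estimate

$$
\operatorname{Err}(\theta)=\sup_{t\in[0,\tau]}\|e(t)\|_{L^2(\Omega)}^2+d_0\int_0^\tau\|\nabla e(t)\|_{L^2(\Omega)}^2\,dt.
$$

### 5.1. Conditional Stability

**Lemma 5.1 (Energy estimate).** *If $\hat U_\theta(Q)\subset K$, then $\operatorname{Err}(\theta)\le\kappa\,\mathcal E(\theta)$. The constant $\kappa$ depends only on $\tau,\Omega,D,L_F$ and the $\lambda_i$.*

*Proof.* The error satisfies

$$
\partial_te-D\Delta e=F(\hat U_\theta)-F(U)+r_{\rm pde},\qquad\partial_\nu e=r_{\rm bc},\qquad e(0)=r_{\rm ic}.
$$

Testing with $e$, and writing $\|\cdot\|$ for the $L^2(\Omega)$ norm, we get

$$
\tfrac12\tfrac{d}{dt}\|e\|^2+d_0\|\nabla e\|^2\le L_F\|e\|^2+\|r_{\rm pde}\|\,\|e\|+C\|r_{\rm bc}\|_{L^2(\partial\Omega)}\|e\|_{L^2(\partial\Omega)}.
$$

The trace inequality $\|e\|_{L^2(\partial\Omega)}\le C(\|e\|+\|\nabla e\|)$ and Young's inequality give

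$$
\tfrac{d}{dt}\|e\|^2+d_0\|\nabla e\|^2\le C\big(\|e\|^2+\|r_{\rm pde}\|^2+\|r_{\rm bc}\|_{L^2(\partial\Omega)}^2\big).
$$

Grönwall's lemma finishes the proof. ∎

### 5.2. Approximation of the Shifted Solution

Let $\mathcal P_q$ be the space of exponential sums

$$
P(z)=\sum_{j\in\{0,\dots,q-1\}^3}v_j\exp(j\cdot z),\qquad v_j\in\mathbb R^5.
$$

We show that $\mathcal P_q$ resolves $U(\cdot+s)$ once $q$ is well above $s^{-1/2}$, and that width $n$ allows $q$ of order $n^{2/3}$. For $s=1/n$ this leaves a margin of $n^{1/6}$, so crude estimates suffice.

**Lemma 5.2 (Chebyshev expansion).** *Let $0<s\le1$ and $V(t,x)=U(t+s,x)$. For all integers $q\ge1$ and $k\ge10$, some $P\in\mathcal P_q$ satisfies*

$$
\|V-P\|_{C^3(\bar Q)}\le C_k\,q^9\,(q\sqrt s)^{-k}.
$$

*Proof.* **Step 1 — Change of variables.** Extend $V$ in $x$ by Stein's linear extension operator, which is bounded from $W^{m,\infty}(\Omega)$ to $W^{m,\infty}(\mathbb R^2)$ for every $m$ [16, Chapter VI, Theorem 5]. By Lemma 3.1,

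$$
|\partial_t^l\partial_x^\alpha V|\le C_{l,\alpha}(t+s)^{-l-|\alpha|/2}\quad\text{on }[0,\tau]\times\mathbb R^2.\tag{8}
$$

Enclose $\bar Q$ in a box with time side $[0,\tau]$. Parametrize each side $[a,b]$ of the box by

$$
z(\phi)=\ln\big(\mathrm e^a+(\mathrm e^b-\mathrm e^a)\sin^2(\phi/2)\big),
$$

so that $\cos\phi$ is an affine function of $\mathrm e^z$. This turns $V$ into a smooth function $g(\phi_1,\phi_2,\phi_3)$, even and $2\pi$-periodic in each variable. We claim that

$$
|\partial_{\phi_m}^kg|\le C_k\,s^{-k/2}\qquad(m=1,2,3).\tag{9}
$$

For the spatial variables this is immediate from (8). For time, $|t'(\phi)|\le C|\sin(\phi/2)|\le C\sqrt t$, and the higher derivatives of $t(\phi)$ are bounded. Hence $|t^{(m)}|\le C_m(t+s)^{1-m/2}$ for every $m\ge1$. By the chain rule, $\partial_{\phi_1}^kg$ is a finite sum of terms

$$
\partial_t^lV\cdot t^{(m_1)}\cdots t^{(m_l)},\qquad m_1+\dots+m_l=k.
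$$

Each is at most $C(t+s)^{-l}(t+s)^{l-k/2}\le Cs^{-k/2}$, which proves (9).

**Step 2 — Truncation.** Expand

$$
g=\sum_{j\in\mathbb N_0^3}g_j\cos(j_1\phi_1)\cos(j_2\phi_2)\cos(j_3\phi_3).
$$

For $j\ne0$, integrate by parts $k$ times in the variable with the largest index. By (9), $|g_j|\le C_k(|j|_\infty\sqrt s)^{-k}$.

The function $\cos(m\phi)$ is the Chebyshev polynomial of degree $m$ in $\cos\phi$, hence a polynomial of degree $m$ in $\mathrm e^z$. The terms with $|j|_\infty<q$ therefore form an element $P$ of $\mathcal P_q$.

By Markov's inequality, the $l$-th derivative of that Chebyshev polynomial is at most $m^{2l}$ on $[-1,1]$. So the product of cosines with index $j\neq0$ has $C^3$ norm at most $C|j|_\infty^6$ as a function of $z$. There are $\mathcal O(m^2)$ indices with $|j|_\infty=m$. Thus

$$
\|V-P\|_{C^3(\bar Q)}\le C_k\,s^{-k/2}\sum_{m\ge q}m^{8-k}\le C_k\,q^9(q\sqrt s)^{-k}.\qquad∎
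$$

**Lemma 5.3 (Realization by tanh networks).** *Every $P\in\mathcal P_{p^2}$ is a limit in $C^3(\bar Q)$ of networks with $L$ layers and width $15p^3$.*

*Proof.* Write each exponent as $j=pa+b$ with $a,b\in\{0,\dots,p-1\}^3$. Then

$$
P(z)=\sum_a\exp(pa\cdot z)\Big(\sum_bv_{pa+b}\exp(b\cdot z)\Big).\tag{10}
$$

This formula uses $2p^3$ exponentials and $5p^3$ scalar products. All its other operations are linear.

As $\varepsilon\downarrow0$, the following limits hold locally uniformly with all derivatives:

$$
\frac{\mathrm e^{\varepsilon(u+v)}-\mathrm e^{\varepsilon u}-\mathrm e^{\varepsilon v}+1}{\varepsilon^2}\to uv,\qquad
\frac{1+\tanh\frac{u+\ln\varepsilon}{2}}{2\varepsilon}=\frac{\mathrm e^u}{1+\varepsilon\mathrm e^u}\to\mathrm e^u,\qquad
\frac{\tanh(\varepsilon u)}{\varepsilon}\to u.\tag{11}
$$

By the first limit, (10) is a limit of networks with exponential activation and two hidden layers, of sizes $2p^3$ and $15p^3$. By the second, each such network is a limit of tanh networks of the same size. The third passes the five outputs through any remaining hidden layers. ∎

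**Proposition 5.1 (Admissible comparison network).** *There is $n_0$ such that, for every $n\ge n_0$, some $\theta_n\in\Theta_n$ satisfies*

$$
\mathcal E(\theta_n)\le C_{\rm approx}\,n^{-2}\|U\|_{\mathcal X}^2,\qquad C_{\rm approx}=3\lambda_{\rm ic}C_\tau^2.
$$

*Proof.* If $U\equiv0$, take the zero network. Assume from now on that $\|U\|_{\mathcal X}>0$.

**Step 1 — Construction.** Apply Lemma 5.2 with

$$
s=1/n,\qquad p=\lfloor(n/15)^{1/3}\rfloor,\qquad q=p^2,\qquad k=60.
$$

The resulting error is at most $Cn^6(n^{1/6})^{-60}=Cn^{-4}$. By Lemma 5.3, for large $n$ some network of width $n$ lies within $n^{-3}$ of $V=U(\cdot+s)$ in $C^3(\bar Q)$. Add $n^{-3}$ to each of its output biases. We obtain

$$
\hat U_{\theta_n}=V+W,\qquad W\ge0,\qquad\|W\|_{C^3(\bar Q)}\le2n^{-3}.
$$

This network is nonnegative. Since $U$ is continuous and $M>\sup_Q|U|_\infty$, it maps $Q$ into $K$ for large $n$.

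**Step 2 — Residuals.** The function $V$ satisfies the equation and the boundary condition in (2) exactly. Therefore

$$
r_{\rm pde}=\partial_tW-D\Delta W-\big(F(V+W)-F(V)\big),\qquad r_{\rm bc}=\partial_\nu W,\qquad r_{\rm ic}=U(s)-U_0+W(0).
$$

Lemma 3.1 gives $\|V\|_{C^1(\bar Q)}\le Cn$, so

$$
\|F(V+W)-F(V)\|_{C^1}\le C(1+\|V\|_{C^1})\|W\|_{C^1}\le Cn^{-2}.
$$

Hence $\|r_{\rm pde}\|_{\rm Lip}+\|r_{\rm bc}\|_{\rm Lip}\le Cn^{-2}$. The second part of (3) gives $\|r_{\rm ic}\|_{\rm Lip}\to0$. Thus $\theta_n\in\Theta_n$ for large $n$.

Finally, the first part of (3) gives

$$
\mathcal E(\theta_n)\le2\lambda_{\rm ic}C_\tau^2\,n^{-2}\|U\|_{\mathcal X}^2+Cn^{-4},
$$

and the last term is absorbed for large $n$. ∎

### 5.3. Generalization: Comparing the Two Losses

It is enough to compare the two losses up to a constant factor. This can be done by counting sample points in cells, with no complexity estimate for the networks.

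**Lemma 5.4 (Sampling).** *There is $C_0=C_0(\tau,\Omega)$ with the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E(\theta)\le4\hat{\mathcal L}(\theta)+C_0\mathcal G\quad\text{and}\quad\hat{\mathcal L}(\theta)\le4\mathcal E(\theta)+C_0\mathcal G\qquad\text{for all }n\text{ and all }\theta\in\Theta_n.
$$

*Proof.* Fix $i$. Let $\mu$ be the uniform probability measure on $A_i$, and let $\hat\mu$ be the empirical measure of its sample. The set $A_i$ is Lipschitz and has dimension at most three. So there is $c_0=c_0(\tau,\Omega)>0$ such that every ball of radius $h\le1$ centered in $A_i$ has $\mu$-measure at least $c_0h^3$. Put

$$
h=\Lambda\big(\ln(2/\delta)/N_i\big)^{1/4},
$$

where $\Lambda$ will depend only on $c_0$.

**Step 1 — Counting points.** We partition $A_i$ into cells $J$ of diameter at most $Ch$ such that, with probability at least $1-\delta/3$,

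$$
\tfrac12\mu(J)\le\hat\mu(J)\le2\mu(J)\qquad\text{for all }J.\tag{12}
$$

If $h\ge1$, a single cell suffices. Otherwise, choose a maximal $h$-separated set and assign each point of $A_i$ to a nearest member. Each cell has diameter at most $2h$ and contains an open ball of radius $h/2$. So $\mu(J)\ge c_0h^3/8$, and there are at most $8/(c_0h^3)$ cells.

By Chernoff's binomial bound, (12) fails for a given cell with probability at most $2\exp(-N_i\mu(J)/8)$. The total failure probability is therefore at most

$$
\frac{16}{c_0h^3}\Big(\frac\delta2\Big)^{c_0\Lambda^4/(64h)}.
$$

For $\Lambda$ large, this is at most $\delta/3$ for all $h,\delta\in(0,1)$.

**Step 2 — Averaging.** Let $\theta\in\Theta_n$. For $z,z'$ in the same cell $J$,

$$
|r_i(z)|^2\le2|r_i(z')|^2+CR^2h^2.
$$

Average over $J$, using $\mu$ for $z$ and $\hat\mu$ for $z'$. Multiply by $\mu(J)$, apply (12), and sum over the cells. This gives

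$$
\int|r_i|^2\,d\mu\le4\int|r_i|^2\,d\hat\mu+CR^2h^2.
$$

Condition (12) is symmetric in $\mu$ and $\hat\mu$, so the same inequality holds with the measures exchanged. Multiply by $\lambda_i|A_i|$ and sum over $i$. ∎

### 5.4. Convergence Result

The infimum of the loss need not be attained, so we allow an optimization tolerance $\eta\ge0$.

**Theorem 5.1 (PINN convergence).** *Assume (H), and fix $L\ge3$, $M>\sup_Q|U|_\infty$ and $R>0$. Let $n\ge n_0$ and $\delta\in(0,1)$, and let the sample sizes be arbitrary. With probability at least $1-\delta$, every $\theta^*\in\Theta_n$ with $\hat{\mathcal L}(\theta^*)\le\inf_{\Theta_n}\hat{\mathcal L}+\eta$ satisfies*

$$
\operatorname{Err}(\theta^*)\le\bar\kappa\Big[\frac{C_{\rm approx}}{n^2}\|U\|_{\mathcal X}^2+\mathcal G+\eta\Big].\tag{13}
$$

*The constant $\bar\kappa$ depends only on $\tau,\Omega,D,L_F$ and the $\lambda_i$. The threshold $n_0$ is independent of $\delta$ and of the sample sizes.*

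*In particular, minimizers satisfy (1), and their squared error is $\mathcal O(n^{-2}+N^{-1/2})$ as $n,N\to\infty$ in any manner.*

*Proof.* Let $\theta_n$ be given by Proposition 5.1. On the event of Lemma 5.4,

$$
\mathcal E(\theta^*)\le4\hat{\mathcal L}(\theta^*)+C_0\mathcal G\le4\hat{\mathcal L}(\theta_n)+4\eta+C_0\mathcal G\le16\,\mathcal E(\theta_n)+4\eta+5C_0\mathcal G.
$$

Lemma 5.1 now gives (13) with $\bar\kappa=\kappa\max(16,5C_0)$. ∎

**Remark 5.1.** The requirement that $n$ be large is also present in [3, Theorem 5.2]. Since $\operatorname{Err}$ contains the gradient term, (13) includes the energy-norm corollary of [3].

## 6. Networks with Merely Bounded Residuals

### 6.1. Failure for Large Width

**Proposition 6.1 (Counterexample).** *Let $U\equiv U_0=(0,0,O_{vas},0,0)^\top$ be the tumor-free equilibrium. Fix $L\ge3$, $M>O_{vas}$ and $R>0$. There is $c_*>0$ such that, for every finite set of collocation points and all sufficiently large $n$, some $\theta^*\in\Theta_n^0$ satisfies*

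$$
\hat{\mathcal L}(\theta^*)=0,\qquad\|\hat U_{\theta^*}(\tau)-U(\tau)\|_{L^2(\Omega)}^2\ge c_*.
$$

*Consequently, (1) cannot hold for all minimizers with constants independent of $n$ and $N$. This is so whether one minimizes over $\Theta_n^0$ or over all networks.*

*Proof.* **Step 1 — A function with zero empirical loss.** Consider $\hat U=U_0+(0,0,0,0,w(t))^\top$. Its only nonzero residual components are $w(0)$ and $w'+\delta_Sw$. Let $t_k$ be the times of the interior collocation points. The loss vanishes if $w$ lies in the kernel of the continuous linear map

$$
\Phi:C^1[0,\tau]\to\mathbb R^{1+N_{\rm pde}},\qquad\Phi w=\big(w(0),\ (w'(t_k)+\delta_Sw(t_k))_k\big).
$$

Put $b=\frac12\min(R,M/\tau)$. Choose a continuous $f:[0,\tau]\to[0,b]$ that vanishes at every $t_k$ and satisfies $\int_0^\tau f\ge b\tau/2$. Let $w_0$ solve $w_0'+\delta_Sw_0=f$ with $w_0(0)=0$. Then

$$
\Phi w_0=0,\qquad|w_0|\le M/2,\qquad|w_0'+\delta_Sw_0|\le R/2,\qquad w_0(\tau)\ge\tfrac12b\tau\mathrm e^{-\delta_S\tau}.
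$$

**Step 2 — A network with zero empirical loss.** Let $\psi$ be the $(L-2)$-fold iterate of $\tanh$. Let $Y$ be the linear span of the functions $\tanh(a\psi(t)+a')$ with $a,a'\in\mathbb R$. Each element of $Y$ is a network with $L$ layers.

By (11), the $C^1$ closure of $Y$ contains all polynomials in $\mathrm e^\psi$. Since $\psi'>0$, Weierstrass's theorem shows that $Y$ is dense in $C^1[0,\tau]$.

Take $y_m\in Y$ with $y_m\to w_0$, and let $\Psi:\Phi(Y)\to Y$ be a linear right inverse of $\Phi$. The space $\Phi(Y)$ is finite-dimensional and $\Phi y_m\to0$. Hence the functions $y_m-\Psi\Phi y_m\in Y\cap\ker\Phi$ also converge to $w_0$. For large $m$ they give the required network, with $c_*=|\Omega|(b\tau\mathrm e^{-\delta_S\tau}/4)^2$.

**Step 3 — Contradiction with (1).** Take $N_i=N$ for all $i$, and $\delta=1/2$. As $n$ grows, the events that such a network of width $n$ exists increase to the whole sample space. For some $n\ge N$, the event therefore has probability greater than $1/2$. Along these pairs $(n,N)$, the right side of (1) tends to zero as $N\to\infty$, while the left side is at least $c_*$. ∎

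### 6.2. Validity for Large Samples

**Proposition 6.2.** *Theorem 5.1 holds with $\Theta_n^0$ in place of $\Theta_n$ if $R^2\sqrt{v_n/N}$ is added inside the bracket in (13). Here $v_n<\infty$ depends only on $n$ and $L$. In particular, if $U\not\equiv0$, then (1) holds over $\Theta_n^0$ for all large $n$ and all $N\ge N_0(n)$.*

*Proof.* Each $|r_i|^2$ is built by arithmetic operations and exponentials from $\theta$, the model coefficients, and the inputs $z$, $U_0(x)$, $\nu(x)$. Every family of sets definable in the real exponential field has finite Vapnik–Chervonenkis dimension [9, 18]. So the subgraphs of these functions have dimension at most some $v_n\ge1$.

For such a class with values in $[0,R^2]$, the expected uniform deviation of the sample mean from the mean is at most $CR^2\sqrt{v_n/N_i}$ [17, Theorems 2.6.7 and 2.14.1]. By the bounded differences inequality, with probability at least $1-\delta/3$ the deviation exceeds its expectation by at most $R^2\sqrt{\ln(3/\delta)/(2N_i)}$. Thus, with probability at least $1-\delta$,

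$$
\omega:=\sup_{\Theta_n^0}|\hat{\mathcal L}-\mathcal E|\le\mathcal G+CR^2\sqrt{v_n/N}.
$$

Since $\theta_n\in\Theta_n^0$, we have $\mathcal E(\theta^*)\le\mathcal E(\theta_n)+\eta+2\omega$. Lemma 5.1 and Proposition 5.1 give the first assertion. For the second, take $N$ so large that $R^2\sqrt{v_n/N}\le C_{\rm approx}n^{-2}\|U\|_{\mathcal X}^2$. ∎

## 7. Conclusion

The rate stated in [3] follows from an energy estimate, a time shift with a Chebyshev expansion, and a count of sample points in cells. It holds without the logarithm and without any relation between width and sample size when the residuals are bounded in the Lipschitz norm. A bound in the supremum norm is not enough.

Two limitations remain. The comparison networks arise as limits, so we obtain no bound on their weights. As in [3], we also do not show that a particular training algorithm reaches a small tolerance $\eta$ within the admissible class.
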